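# Best constants and approximation thresholds for expected and residual-at-risk estimation criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear estimation with data depending affinely on $q$ random parameters, of which only the mean and covariance are known. Calafiore, Topcu and El Ghaoui showed that the worst-case expected $\ell_1$ residual lies between $2/\pi$ and $1$ times a sum of Euclidean row norms. We find the best constant in this bound for $q=1$ and for every $q\ge9$. It decreases from $0.8137\ldots$ at $q=9$ to $\sqrt{2/\pi}$. We extend the bound to $\ell_p$ residuals, $1\le p\le2$, with the Khintchine constant, which is the best dimension-free choice for $p\ge p_0\approx1.847$. The semidefinite bound of the same authors on the $\ell_1$ residual at risk is shown to have worst-case ratio exactly $\sqrt2$, at every risk level. Finally, fix a rational $p\in[1,2)$ and a rational risk level, and let $g_p$ be the $L_p$ norm of a standard Gaussian variable. At a given parameter, both criteria can be evaluated in polynomial time within any fixed factor above $1/g_p$, and within no fixed factor below it unless P = NP.

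*Keywords:* Random uncertainty; Robust convex optimization; Value at risk; $\ell_1$ norm approximation; Khintchine inequality

## 1. Introduction

A basic way of estimating a parameter $\theta\in\mathbb R^n$ from a regression matrix $A$ and measurements $b$ is to minimize $\|A\theta-b\|_p$. Suppose now that $A$ and $b$ depend affinely on a random vector $\delta\in\mathbb R^q$ whose law is known only through its first two moments. The residual is then random, and one may judge $\theta$ by its expectation or by one of its quantiles, under the least favorable law.

Calafiore, Topcu and El Ghaoui [10] solved both problems exactly for $p=2$. For $p=1$ they used the matrix cube theorem [4] to compare the worst-case expected residual $\psi_1$ with a sum $\overline\psi_1$ of Euclidean norms. Their main result [10, Theorem 1] is
$$\tfrac2\pi\,\overline\psi_1(\theta)\le\psi_1(\theta)\le\overline\psi_1(\theta).\tag{1}$$
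For the worst-case quantile, called the residual at risk, they gave a semidefinite upper bound with no estimate of its conservatism.

Related moment problems have since been studied in inventory control, where NP-hardness of exact solution and semidefinite approximations are known [13,17]. Semidefinite approximations of joint chance constraints are developed in [22]; written as such a constraint, an $\ell_1$ bound on $m$ residuals has $2^m$ pieces. Closest in technique is the work on the little Grothendieck inequality [7,18]. Its Gaussian argument readily improves $2/\pi$ to $\sqrt{2/\pi}$ in (1), and we do not regard that step as new. Its spherical version gives the dimension-dependent constant when the nominal residual is zero. Also, the $\ell_2\to\ell_p$ operator norm has approximation threshold $1/g_p$ for $1\le p<2$ [6,8]. These results concern linear maps, whereas a residual is affine in $\delta$, and this changes the constants.

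In this paper we determine the best constant in (1) for $q=1$ and $q\ge9$. For $q\ge9$ it is strictly smaller than the spherical constant. We then extend (1) to $1\le p\le2$, and find the exact worst-case ratio of the residual-at-risk bound over the same range. For $p=1$ this ratio is $\sqrt2$. A different convex program evaluates the $\ell_1$ residual at risk, for given $\theta$ and fixed risk level, within any factor above $\sqrt{\pi/2}$, which is optimal unless P = NP.

Section 2 states the problems and the tools. Sections 3 and 4 treat the expected residual and the residual at risk, and Section 5 gives the approximation threshold. Section 6 revisits two examples and Section 7 concludes. The hardness construction is in Appendix A.

**Notation.** We write $\delta\sim(0,I)$ if $\delta$ has zero mean and identity covariance. The last coordinate vector of $\mathbb R^{q+1}$ is $e$, and $J\doteq ee^\top$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ the spectral norm. We put $x_+\doteq\max\{x,0\}$. The letter $G$ denotes a standard Gaussian variable or vector, $\xi$ a vector of independent uniform signs, and $s$ a uniform point on the unit sphere of $\mathbb R^q$.

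## 2. Problem setup and preliminaries

Let $[A(\delta)\ b(\delta)]=[A_0\ b_0]+\sum_{j=1}^q\delta_j[A_j\ b_j]$. After an affine change of variables we may assume $\delta\sim(0,I)$. With $z\doteq[\delta^\top\ 1]^\top$ we have $A(\delta)\theta-b(\delta)=L(\theta)z$, where
$$L(\theta)\doteq[\,A_1\theta-b_1\ \cdots\ A_q\theta-b_q\ \ A_0\theta-b_0\,]\in\mathbb R^{m,q+1}.$$
Every affine matrix function of $\theta$ arises in this way. We write $L_i^\top$ for the rows of $L$, and omit $\theta$ when it is fixed. Throughout, $1\le p\le2$.

**Problem 1** (*Expected residual*). Minimize over $\theta$
$$\psi_p(\theta)\doteq\sup_{\delta\sim(0,I)}\mathrm E\|L(\theta)z\|_p .$$

**Problem 2** (*Residual at risk*). Given $\epsilon\in(0,1)$, minimize over $\theta$
$$\rho_p(\theta)\doteq\inf\Big\{\gamma>0:\sup_{\delta\sim(0,I)}\mathrm{Prob}\{\|L(\theta)z\|_p\ge\gamma\}\le\epsilon\Big\}.$$

For $Z\succeq0$ define
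$$\Psi(Z)\doteq\Big(\sum_i(L_i^\top ZL_i)^{p/2}\Big)^{1/p},\qquad \overline\psi_p\doteq\Psi(I)=\Big(\sum_i\|L_i\|_2^p\Big)^{1/p}.$$
By Jensen's inequality, any square-integrable random vector $y$ satisfies
$$\mathrm E\|Ly\|_p\le\Psi(\mathrm E\,yy^\top).\tag{2}$$

Let $g_p\doteq(\mathrm E|G|^p)^{1/p}$ and $k_p\doteq\min\{2^{1/2-1/p},g_p\}$. The sharp Khintchine inequality of Szarek [20] and Haagerup [12] states that
$$\mathrm E|a^\top\xi|^p\ge k_p^p\|a\|_2^p\quad\text{for every vector }a.\tag{3}$$
Here $g_1=\sqrt{2/\pi}$, $k_1=1/\sqrt2$, and $k_p=g_p$ for $p_0\le p\le2$, where $p_0\approx1.847$.

We use moment duality in the following form.

**Lemma 1** ([10, Lemma 1]). *The value $\psi_p$ is the infimum of $\mathrm{Tr}\,M$ over symmetric $M$ such that $z^\top Mz\ge\|Lz\|_p$ for all $\delta$. For a measurable set $\mathcal S$, the supremum of $\mathrm{Prob}\{\delta\in\mathcal S\}$ over $\delta\sim(0,I)$ is the infimum of $\mathrm{Tr}\,M$ over $M\succeq0$ such that $z^\top Mz\ge1$ on $\mathcal S$.* ◁

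The second infimum is attained, since the feasible set is closed and the trace is coercive on $M\succeq0$. The next lemma uses random signs in a diagonalizing basis, a device taken from [5].

**Lemma 2.** *Let $Z\succeq0$ with $e^\top Ze=1$, and let $Q$ be symmetric with $\mathrm{Tr}\,QZ\le0$. Let $\gamma\ge0$, and suppose that $\|Ly\|_p\le\gamma|e^\top y|$ whenever $y^\top Qy\le0$. Then $k_p\Psi(Z)\le\gamma$.* ◁

**Proof.** Let $W=Z^{1/2}U$, with $U$ orthogonal and $W^\top QW$ diagonal. Then $y=W\xi$ satisfies $y^\top Qy=\mathrm{Tr}\,QZ\le0$ for every sign vector $\xi$. By (3),
$$k_p^p\Psi(Z)^p\le\mathrm E\|Ly\|_p^p\le\gamma^p\,\mathrm E|e^\top y|^p\le\gamma^p(e^\top Ze)^{p/2}=\gamma^p.\qquad\square$$

**Remark 1** (*Equidistributed rows*). Fix $q$ and $t\ge0$. Choose unit vectors $s^{(1)},\dots,s^{(m)}$ whose empirical laws converge weakly to the law of $s$ as $m\to\infty$. Such convergence is uniform over bounded equicontinuous families of test functions. Hence, uniformly in $\delta\in\mathbb R^q$,
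$$\frac1m\sum_i|\delta^\top s^{(i)}+t|^p\le\mathrm E_s|\delta^\top s+t|^p+o(1)(\|\delta\|_2+t)^p.\tag{4}$$
Take $t=0$ and rows $m^{-1/p}[s^{(i)\top}\ 0]$. Since $\mathrm E|\sqrt q\,s_1|^p\to g_p^p$ as $q\to\infty$, for each $\eta>0$ we obtain a matrix $L$ with zero last column such that
$$\overline\psi_p=1,\qquad\mathrm E\|Lz\|_p^2\le(g_p+\eta)^2\quad\text{for all }\delta\sim(0,I).\tag{5}$$
◁

## 3. Worst-case expected residual minimization

### 3.1. The $\ell_1$-norm case

Let $q\ge3$, $X\doteq\sqrt q\,s_1$, and
$$\kappa_q\doteq\mathrm E|X|=\frac{\sqrt q\;\Gamma(q/2)}{\sqrt\pi\;\Gamma((q+1)/2)}.$$
This is the spherical constant mentioned in the introduction. Since $\mathrm E|G_1|=\mathrm E\|G\|_2\,\mathrm E|s_1|$, we have $\kappa_q\ge\sqrt{2/\pi}$. The density of $|X|$ on $[0,\sqrt q]$ is $\kappa_q(1-1/q)(1-x^2/q)^{(q-3)/2}$. For $t\ge0$ put
$$P(t)\doteq\mathrm{Prob}\{|X|\le t\},\qquad T(t)\doteq\mathrm E\big[|X|\,1_{|X|>t}\big]=\kappa_q(1-t^2/q)_+^{(q-1)/2}.$$

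**Lemma 3.** *For $q\ge3$, the equation $P(t)=tT(t)$ has exactly one root $t_q$ in $(0,\sqrt q)$. Define*
$$c_q\doteq\kappa_q\sqrt{1+t_q^2}\,\big(1-t_q^2/q\big)^{(q-1)/2}.\tag{6}$$

1. *For all $t\ge0$, $\mathrm E|X+t|\ge c_q\sqrt{1+t^2}$, with equality only at $t=t_q$. In particular $c_q<\kappa_q$.*
2. *As $q\to\infty$, $c_q=\sqrt{2/\pi}\,\big(1+\frac1{4q}+O(q^{-2})\big)$.*
3. *If $q\ge9$, then for all $r\ge0$,*
$$\mathrm E|rX+t_q|\le\Big(t_q^2+\frac{1+r^2}2\Big)T(t_q).\tag{7}$$

◁

**Proof.** For $0<t<\sqrt q$ let $u=t^2/(q-t^2)$. Rescaling the integral that defines $P$ gives
$$\frac{P(t)}{tT(t)}=\Big(1-\frac1q\Big)(1+u)\int_0^1\big(1+u(1-x^2)\big)^{(q-3)/2}dx .$$
This increases strictly from $1-1/q$ to infinity, so $t_q$ exists and is unique.

By symmetry, $F(t)\doteq\mathrm E|X+t|=\mathrm E\max\{|X|,t\}=tP(t)+T(t)$, and $F'=P$. The derivative of $F(t)/\sqrt{1+t^2}$ has the sign of
$$(1+t^2)P(t)-tF(t)=P(t)-tT(t).$$
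Its unique minimum is therefore at $t_q$, where $F(t_q)=(1+t_q^2)T(t_q)$. This proves statement 1.

From now on let $t=t_q$ and $q\ge5$. Bernoulli's inequality under the integral gives
$$1\ge\Big(1-\frac1q\Big)(1+u)\Big(1+\frac{(q-3)u}3\Big)\ge\Big(1-\frac1q\Big)\Big(1+\frac{qu}3\Big).\tag{8}$$
Thus $u\le3/(q(q-1))$, and
$$t^2=\frac{qu}{1+u}\le\frac3{q-1},\qquad T(t)=\kappa_q(1+u)^{-(q-1)/2}\ge\kappa_q\exp\Big(-\frac3{2q}\Big).\tag{9}$$
Taking logarithms in (6) now gives $c_q=\kappa_q(1+O(q^{-2}))$. Statement 2 follows from Stirling's formula.

For statement 3, we first check (7) at $r=0$, where it reads $(t+\frac1{2t})T(t)\ge1$. The function $t+\frac1{2t}$ decreases on $(0,1/\sqrt2)$. We have $\kappa_9=105/128$ and $\kappa_{10}=256\sqrt{10}/(315\pi)>0.818$. For $q=9$, the first inequality in (8) gives $u<0.041$; for $q=10$ we have $u\le1/30$. Then (9) yields the following bounds.

| $q$ | $t\le$ | $t+\frac1{2t}\ge$ | $T(t)\ge$ |
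|---|---|---|---|
| $9$ | $0.596$ | $1.434$ | $0.698$ |
| $10$ | $0.568$ | $1.448$ | $0.704$ |
| $\ge11$ | $0.548$ | $1.460$ | $0.695$ |

In each row the product of the last two entries exceeds one.

Let $h(r)$ be the right side of (7) minus the left side. We have shown $h(0)\ge0$, and $h(1)=0$ by the formula for $F(t_q)$. Differentiating $\mathrm E\max\{r|X|,t\}$ gives
$$h'(r)=rT(t)-T(t/r)=\frac rt\Big[tT(t)-\frac tr\,T\Big(\frac tr\Big)\Big].$$
The function $y\mapsto yT(y)$ increases on $[0,1]$, decreases on $[1,\sqrt q]$, and then vanishes. As $t<1$, it follows that $h'>0$ on $(1,\infty)$, while on $(0,1)$ the sign of $h'$ changes once, from positive to negative. Hence $h\ge0$ on $[0,\infty)$. □

We can now state the sharp form of (1).

**Theorem 1.** *For $q\ge3$, for all data and all $\theta$,*
$$c_q\,\overline\psi_1(\theta)\le\psi_1(\theta)\le\overline\psi_1(\theta).\tag{10}$$
*For every $q\ge9$, no larger constant is valid for all $m$ and all data. The constant $c_9=0.8137\ldots$ is valid for every $q\le9$, and the best constant valid for all $q$ is $\sqrt{2/\pi}$.* ◁

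**Proof.** The upper bound is (2). For the lower bound take $\delta=\sqrt q\,s$, so that $\delta\sim(0,I)$. A row $[a^\top\ b]$ contributes
$$\mathrm E\big|\|a\|_2X+b\big|\ge c_q\sqrt{\|a\|_2^2+b^2}$$
by statement 1 of Lemma 3 and homogeneity. The case $a=0$ follows from $c_q<1$. Summing over the rows proves (10).

Let $q\ge9$, and take the rows $m^{-1}[s^{(i)\top}\ t_q]$ of Remark 1. Then $\overline\psi_1=\sqrt{1+t_q^2}$. For any $\delta\sim(0,I)$, the variable $r=\|\delta\|_2/\sqrt q$ has $\mathrm Er^2=1$. By (4) and (7),
$$\mathrm E\|Lz\|_1\le(1+t_q^2)T(t_q)+o(1)=c_q\overline\psi_1+o(1),$$
uniformly in the law of $\delta$. So $c_q$ cannot be increased.

Adding an uncertain parameter with a zero column in $L$ changes neither $\psi_1$ nor $\overline\psi_1$. The best constant is therefore nonincreasing in $q$. The remaining claims follow from this and statement 2 of Lemma 3. □

The same constant governs the quality of the estimate itself.

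**Corollary 1.** *Let $q\ge3$, and let $\bar\theta$ solve the second-order cone program $\min_\theta\overline\psi_1(\theta)$. Then*
$$\psi_1(\bar\theta)\le c_q^{-1}\inf_\theta\psi_1(\theta).$$
*For $q\ge9$ the factor cannot be lowered, even when $n=1$.* ◁

**Proof.** For every $\theta$ we have $\psi_1(\bar\theta)\le\overline\psi_1(\bar\theta)\le\overline\psi_1(\theta)\le\psi_1(\theta)/c_q$.

For sharpness, let $0<\eta<1$ and take a matrix $\tilde L$ with $\overline\psi_1=1$ and $\psi_1\le c_q+\eta$. Form $L(\theta)$ by appending the row $(1-\eta)(1-\theta)e^\top$ to $\theta\tilde L$. Then $\overline\psi_1(\theta)=|\theta|+(1-\eta)|1-\theta|$, whose only minimizer is $0$. However, $\psi_1(0)=1-\eta$ and $\psi_1(1)\le c_q+\eta$. □

**Remark 2** (*One uncertain parameter*). For $q=1$ the best constant is the root $c=0.8335\ldots$ of $c\operatorname{artanh}c=1$. To see this, let $t_0=c/\sqrt{1-c^2}$. Direct integration gives
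$$c\int_{-t_0}^{t_0}\sqrt{1+t^2}\,dt=t_0^2+c\operatorname{artanh}c=t_0^2+1.$$
The even convex function $f(t)=\max\{c\sqrt{1+t^2},|t|\}$ equals $|t|$ for $|t|\ge t_0$. Hence $f(t)=\mathrm E|\delta+t|$, where $\delta$ has the symmetric law $f''/2$. Moreover $\mathrm E\delta^2=\int(f(t)-|t|)\,dt=1$. This law shows that $\psi_1\ge c\,\overline\psi_1$.

Conversely, $\int_{-t_0}^{t_0}|\delta+t|\,dt\le t_0^2+\delta^2$ for all real $\delta$. Rows $[1\ \ t]$, with $t$ on finer and finer uniform grids of $[-t_0,t_0]$, thus make $\psi_1/\overline\psi_1$ tend to $c$.

By monotonicity, the best constants for $2\le q\le8$ lie between $0.813$ and $0.834$. ◁

### 3.2. The $\ell_p$-norm case

The next result connects the two cases treated in [10]. For $p=2$ it reduces to their identity $\psi_2=\|L\|_F$.

**Theorem 2.** *For $1\le p\le2$,*
$$k_p\,\overline\psi_p(\theta)\le\psi_p(\theta)\le\overline\psi_p(\theta).$$
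*No constant larger than $g_p$ is valid in all dimensions. In particular, $k_p$ is the best dimension-free constant for $p_0\le p\le2$.* ◁

**Proof.** The upper bound is (2), and the claim about $g_p$ follows from (5).

Let $\gamma>\psi_p$. Lemma 1 gives $M$ with $\mathrm{Tr}\,M\le\gamma$ and $z^\top Mz\ge\|Lz\|_p$ for all $\delta$. By homogeneity and continuity,
$$y^\top My\ge|e^\top y|\,\|Ly\|_p\quad\text{for all }y,$$
so $M\succeq0$. Suppose that $y^\top(M-\gamma J)y\le0$. If $e^\top y\ne0$, then $\|Ly\|_p\le\gamma|e^\top y|$. If $e^\top y=0$, then $My=0$, so $\|L(e+\lambda y)\|_p\le e^\top Me$ for all $\lambda$, and $Ly=0$. Lemma 2, with $Q=M-\gamma J$ and $Z=I$, gives $k_p\overline\psi_p\le\gamma$. □

Since $\overline\psi_p$ is convex in $\theta$, minimizing it solves Problem 1 within the factor $1/k_p$.

## 4. Guaranteed residual-at-risk minimization

Let $\tilde p\doteq p/(2-p)\in[1,\infty]$. Define $\overline\rho_p(\theta)$ as the infimum of $\gamma$ over $\tau>0$, $M\succeq0$ and $D=\mathrm{diag}(d)\succ0$, subject to
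$$\mathrm{Tr}\,M\le\tau\epsilon,\qquad\begin{bmatrix}M-(\tau-2\gamma+\|d\|_{\tilde p})J&L^\top(\theta)\\L(\theta)&D\end{bmatrix}\succeq0.\tag{11}$$
These constraints are jointly convex in all variables, including $\theta$. For $p=1$ they are the constraints of [10, Theorem 3].

**Lemma 4.** *If $\gamma>\rho_p$, there is $M\succeq0$ with $\mathrm{Tr}\,M\le\epsilon$ such that $\|Ly\|_p\le\gamma|e^\top y|$ whenever $y^\top My\le(e^\top y)^2$.* ◁

**Proof.** Apply Lemma 1 to the set $\{\delta:\|Lz\|_p\ge\gamma\}$. After homogenization, we obtain $M\succeq0$ with $\mathrm{Tr}\,M\le\epsilon$ for which the conclusion holds whenever $y^\top My<(e^\top y)^2$.

If equality holds, we may assume $e^\top y\ge0$. For $\lambda>0$,
$$\|M^{1/2}(y+\lambda e)\|_2\le e^\top y+\lambda\sqrt\epsilon<e^\top(y+\lambda e).$$
Apply the strict case to $y+\lambda e$ and let $\lambda\to0$. □

**Theorem 3.** *For $1\le p\le2$ and $\epsilon\in(0,1)$,*
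$$k_p\,\overline\rho_p(\theta)\le\rho_p(\theta)\le\overline\rho_p(\theta).$$
*For every such $p$ and $\epsilon$, the constant $k_p$ is the best one valid in all dimensions. In particular, the semidefinite program of [10, Theorem 3] solves Problem 2 for $p=1$ within the factor $\sqrt2$, and $\overline\rho_1=\sqrt2\,\rho_1$ occurs with $m=2$, $q=1$.* ◁

**Proof.** We first show that
$$\overline\rho_p=\max_{Z\in\mathcal Z}\Psi(Z),\qquad\mathcal Z\doteq\{Z:0\preceq Z\preceq I/\epsilon,\ e^\top Ze=1\}.\tag{12}$$
Put $\nu=2\gamma-\tau-\|d\|_{\tilde p}$. By the Schur complement rule, the matrix inequality in (11) says that $M\succeq B\doteq L^\top D^{-1}L-\nu J$. The least trace of such an $M\succeq0$ is the sum of the positive eigenvalues of $B$, which is $\epsilon\max_{0\preceq Z\preceq I/\epsilon}\mathrm{Tr}\,BZ$. Eliminating $M$ and $\tau$ gives
$$2\overline\rho_p=\inf_{d>0,\,\nu}\ \max_{0\preceq Z\preceq I/\epsilon}\Big[\|d\|_{\tilde p}+\sum_i\frac{L_i^\top ZL_i}{d_i}+\nu(1-e^\top Ze)\Big].$$
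The bracket is convex in $(d,\nu)$ and affine in $Z$, and $Z$ ranges over a compact convex set. The minimax theorem lets us exchange the two operations. The infimum over $\nu$ then forces $e^\top Ze=1$. By the Hölder and arithmetic–geometric mean inequalities, the infimum over $d$ is $2\Psi(Z)$; it is approached with $d_i$ proportional to $(L_i^\top ZL_i)^{1-p/2}$. This proves (12).

Suppose that the event $\|Lz\|_p\ge\gamma$ has probability greater than $\epsilon$ for some $\delta\sim(0,I)$. The conditional expectation $Z$ of $zz^\top$ on that event belongs to $\mathcal Z$, and (2) gives $\gamma\le\Psi(Z)$. Hence $\rho_p\le\overline\rho_p$.

Next let $\gamma>\rho_p$, and take $M$ from Lemma 4. Every $Z\in\mathcal Z$ satisfies $\mathrm{Tr}\,(M-J)Z\le\mathrm{Tr}\,M/\epsilon-1\le0$. Lemma 2 gives $k_p\Psi(Z)\le\gamma$, which proves the lower bound.

Two examples show sharpness. First take
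$$L=\begin{bmatrix}\sqrt\epsilon&1\\\sqrt\epsilon&-1\end{bmatrix}.$$
By convexity, $\|Lz\|_p\le2$ for $|\delta|\le1/\sqrt\epsilon$, so Chebyshev's inequality gives $\rho_p\le2$. The choice $Z=\mathrm{diag}(1/\epsilon,1)$ gives $\overline\rho_p\ge2^{1/2+1/p}$. Thus $\rho_p/\overline\rho_p\le2^{1/2-1/p}$.

Second, take $L$ from (5). Markov's inequality gives $\rho_p\le(g_p+\eta)/\sqrt\epsilon$, while $Z=\mathrm{diag}(I/\epsilon,1)$ gives $\overline\rho_p\ge1/\sqrt\epsilon$. Letting $\eta\to0$, the two examples give both terms in the definition of $k_p$. □

## 5. The best factor achievable in polynomial time

The factor $\sqrt2$ in Theorem 3 is caused by a few dominant directions of the uncertainty, and these can be handled separately. We say that an algorithm evaluates a quantity $v$ *within the factor* $\mu$ if it returns a number in $[v,\mu v]$.

**Theorem 4.** *Fix rational $p\in[1,2)$ and $\epsilon\in(0,1)$, and a constant $\mu\ge1$. The input is a rational matrix $L=L(\theta)$.*

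1. *If $\mu>1/g_p$, both $\psi_p$ and $\rho_p$ can be evaluated within the factor $\mu$ in deterministic polynomial time.*
2. *If $\mu<1/g_p$, neither can be so evaluated unless P = NP.* ◁

The algorithm conditions on a bounded amount of information before Gaussian rounding, in the spirit of [2]. It selects that information by splitting a spectrum into three parts, as in strong regularity lemmas [21]. Its constants grow very quickly as $\mu\downarrow1/g_p$, so it is not intended for practical use.

### 5.1. Reduction to Gaussian mixtures

Discard zero rows, assume $L\ne0$, and rescale so that $1/4\le\overline\psi_p\le1/2$. By Theorems 2 and 3 and (12), both criteria then lie in $[1/6,1/\sqrt\epsilon]$. Small additive errors are therefore small relative errors. Fix a small rational $\eta\in(0,1/4)$.

The matrix $H=\sum_i\|L_i\|_2^{p-2}L_iL_i^\top$ has trace at most $1/2$, and Hölder's inequality gives $\|Ly\|_p^2\le y^\top Hy$. Diagonalize $H$ to inverse-polynomial accuracy with rational plane rotations, and round the diagonal upward to cover the error. In polynomial time this yields a rational orthonormal basis $(v_j)$ and rationals $\sigma_1\ge\sigma_2\ge\dots\ge0$ with
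$$H\preceq\sum_j\sigma_j^2v_jv_j^\top,\qquad\sum_j\sigma_j^2\le1 .$$
Extend the list of rows $\sigma_jv_j^\top$ by zero rows as needed.

For each $d$, fix a rational $\eta$-net of the ball of radius $1/\eta$ in $\mathbb R^d$, of size $K(d)$. Put $d_1=1$ and $d_{i+1}=d_i+\lceil K(d_i)/\eta^2\rceil$. For some $i\le\lceil\eta^{-2}\rceil$, the block $d_i<j\le d_{i+1}$ has $\sum\sigma_j^2\le\eta^2$. Let $S,S',S''$ consist of the rows $\sigma_jv_j^\top$ before, within and after this block. Write $K=K(d_i)$, and let $x_1,\dots,x_K$ be the net points. Then $K$ is bounded in terms of $\eta$ alone. Since $\sigma_j^2\le1/j$,
$$\begin{gathered}\|Ly\|_p\le\|Sy\|_2+\|S'y\|_2+\|S''y\|_2,\\ \|S\|_F\le1,\qquad\|S'\|_F\le\eta,\qquad\|S''\|\le\eta/\sqrt K.\end{gathered}\tag{13}$$

For $0<\epsilon<1$, let $\mathcal T_\epsilon$ be the set of tuples $(Z_0,\dots,Z_K)$ of positive semidefinite matrices whose sum lies in $\mathcal Z$. Let $\mathcal T_1$ be the set of such tuples with sum $I$. For a tuple, define
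$$w_k\doteq e^\top Z_ke,\qquad f_k\doteq\sqrt{w_k}\,\Psi(Z_k),$$
$$\Delta\doteq w_0+\sum_{k=1}^K\mathrm{Tr}\,(S-x_ke^\top)Z_k(S-x_ke^\top)^\top .$$
The weights $w_k$ sum to one, and $\Delta$ is linear. Since $p/2\le1$, the function $\Psi^2$ is concave. Hence so is $f_k$, the geometric mean of $w_k$ and $\Psi(Z_k)^2$.

**Lemma 5.** *Let $0<\epsilon\le1$.*

1. *Let $z$ be a random vector with $e^\top z=1$ and $\mathrm Ezz^\top\preceq I/\epsilon$, with equality if $\epsilon=1$. There is a partition into events $\Omega_0,\dots,\Omega_K$ such that the tuple $Z_k=\mathrm E[zz^\top1_{\Omega_k}]$ lies in $\mathcal T_\epsilon$ and satisfies*
$$\Delta\le2\eta^2/\epsilon,\qquad\mathrm E\big[\|Lz\|_p1_{\Omega_k}\big]\le f_k.$$
2. *For every tuple in $\mathcal T_\epsilon$ there is a random pair $(k,z)$, where $k$ has law $(w_k)$, such that $e^\top z=1$, $\mathrm Ezz^\top\preceq I/\epsilon$, and*
$$\mathrm E\big(g_pf_k/w_k-\|Lz\|_p\big)_+\le(3\sqrt\Delta+4\eta)/\sqrt\epsilon.\tag{14}$$

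◁

**Proof.** For statement 1, let $\Omega_0=\{\|Sz\|_2>1/\eta\}$, which has probability at most $\eta^2/\epsilon$. Partition its complement so that $\|Sz-x_k\|_2\le\eta$ on $\Omega_k$. This gives the bound on $\Delta$. The other inequality is (2), applied conditionally on $\Omega_k$.

For statement 2 we need the inequality
$$\mathrm E|aG+b|^p\ge g_p^p(a^2+b^2)^{p/2}.\tag{15}$$
Let $\phi(b)=\mathrm E|G+b|^p$. Its second derivative is the convolution of the Gaussian density with $p(p-1)|x|^{p-2}$, or with a mass of $2$ at zero if $p=1$. Both factors are symmetric and unimodal, so $\phi''$ is nonincreasing on $[0,\infty)$. As $\phi'(0)=0$, the function $u\mapsto\phi(\sqrt u)$ is concave. Jensen's inequality gives $\phi(b)\ge\mathrm E\phi(bG)=g_p^p(1+b^2)^{p/2}$, and (15) follows by scaling.

Draw $k$ with probability $w_k$. Given $k$, let $z$ be Gaussian with mean $Z_ke/w_k$ and second moment $Z_k/w_k$. Its covariance $C_k$ is positive semidefinite by the Schur complement rule, and $C_k\preceq Z_k/w_k\preceq I/(\epsilon w_k)$. The required moment conditions hold.

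Let $\varsigma_k$ be the conditional standard deviation of $\|Lz\|_p$. By (15),
$$g_pf_k/w_k\le\mathrm E\big[\|Lz\|_p^2\mid k\big]^{1/2}\le\mathrm E\big[\|Lz\|_p\mid k\big]+\varsigma_k.$$
So index $k$ contributes at most $2w_k\varsigma_k$ to the left side of (14). By the Gaussian Poincaré inequality, the standard deviation of a function of $G$ is at most its Lipschitz constant. With (13), this gives
$$\varsigma_k\le\|SC_k^{1/2}\|_F+\|S'C_k^{1/2}\|_F+\frac\eta{\sqrt{K\epsilon w_k}}.$$
For $k\ge1$ we have $\|SC_k^{1/2}\|_F^2\le\mathrm E[\|Sz-x_k\|_2^2\mid k]$. Applying Cauchy–Schwarz to each of the three terms,
$$\sum_{k\ge1}w_k\varsigma_k\le\sqrt\Delta+2\eta/\sqrt\epsilon.$$
Index $0$ contributes at most $f_0\le\sqrt{w_0}\,\Psi(I/\epsilon)\le\sqrt{\Delta/\epsilon}$. Adding these bounds proves (14). □

### 5.2. Proof of Theorem 4

**Statement 1.** We use two convex programs over $\mathcal T_\epsilon$. For rational $p$ they are semidefinite programs of polynomial size. Their feasible tuples form a bounded set which contains, within its affine hull, a ball of constant radius about $Z_k=I/(K+1)$. They can thus be solved to any fixed additive accuracy in polynomial time [3].

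For the expected residual, let
$$U\doteq\max_{\mathcal T_1}\Big(\sum_kf_k-\Delta/\eta\Big).$$
The first part of Lemma 5 gives $\psi_p\le U+2\eta$.

Apply the second part to an optimal tuple. The matrix $I-\mathrm Ezz^\top$ is positive semidefinite with last diagonal entry zero, so its last row vanishes. Adding to $z$ an independent centered Gaussian with this covariance produces an admissible $\delta\sim(0,I)$. By convexity, the expected residual does not decrease. Therefore
$$\psi_p\ge g_p\sum_kf_k-3\sqrt\Delta-4\eta\ge g_pU-7\eta,$$
where we used $3\sqrt\Delta\le g_p\Delta/\eta+3\eta$. For small $\eta$, an upper approximation of $U+2\eta$ is the required output.

For the residual at risk, let
$$V(\gamma)\doteq\min_{\mathcal T_\epsilon}\Big(\Delta+\sum_k(\gamma w_k-f_k)_+\Big).$$
If $0<\gamma<\rho_p$, some admissible law gives the event $\|Lz\|_p\ge\gamma$ probability greater than $\epsilon$. Condition on this event and apply the first part of Lemma 5. Then $f_k\ge\gamma w_k$ for all $k$, so $V(\gamma)\le2\eta^2/\epsilon$.

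Conversely, suppose that $V(\gamma)\le4\eta^2/\epsilon$. Applied to an optimal tuple, the second part of Lemma 5 gives
$$\mathrm E(g_p\gamma-\|Lz\|_p)_+\le\frac{4\eta^2}\epsilon+\frac{3\sqrt\Delta+4\eta}{\sqrt\epsilon}\le\frac{14\eta}\epsilon.$$
Hence $\|Lz\|_p\ge g_p\gamma-14\sqrt\eta/\epsilon$ on an event of probability at least $1-\sqrt\eta$.

Take $\gamma'>\rho_p$ and the corresponding $M$ of Lemma 4. Since $\mathrm Ez^\top Mz\le1$, some outcome $z$ in that event has $z^\top Mz\le(1-\sqrt\eta)^{-1}$. Put
$$\lambda=\frac{(1-\sqrt\eta)^{-1/2}-1}{1-\sqrt\epsilon}.$$
Then $\|M^{1/2}(z+\lambda e)\|_2\le1+\lambda$. Lemma 4 applies to both $z+\lambda e$ and $e$, so $\|Lz\|_p\le(1+2\lambda)\gamma'$. We conclude that $g_p\gamma\le\rho_p+O(\sqrt\eta)$, with a constant depending only on $\epsilon$.

Now compute $V(\gamma)$ to accuracy $\eta^2/\epsilon$ at the positive multiples of $\eta$ up to $1/\sqrt\epsilon$. Let $\hat\gamma$ be the largest one whose computed value is at most $3\eta^2/\epsilon$. The two implications give
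$$\rho_p\le\hat\gamma+\eta\le\rho_p/g_p+O(\sqrt\eta),$$
which suffices for small $\eta$.

**Statement 2.** We use the following fact, proved in Appendix A.

**Proposition 1.** *Fix $1\le p<2$ and $0<\eta<1-g_p$. Unless P = NP, no polynomial-time algorithm distinguishes the following two cases, for rational $L$ with $m$ unit rows and zero last column.*

- *(Y) For some $\delta\sim(0,I)$, all entries of $Lz$ equal $\pm1$ almost surely.*
- *(N) For every $\delta\sim(0,I)$, $\mathrm E\|Lz\|_p^2\le(g_p+\eta)^2m^{2/p}$.* ◁

In case (N), the Jensen and Markov inequalities show that $\psi_p$ and $\sqrt\epsilon\,\rho_p$ are at most $(g_p+\eta)m^{1/p}$. In case (Y), $\psi_p\ge m^{1/p}$. Moreover, for $\epsilon<\epsilon'<1$, replace $\delta$ by $\delta/\sqrt{\epsilon'}$ with probability $\epsilon'$, and by zero otherwise. This law is admissible, and letting $\epsilon'\downarrow\epsilon$ shows that $\sqrt\epsilon\,\rho_p\ge m^{1/p}$. If $\eta$ is chosen with $\mu(g_p+\eta)<1$, evaluating either criterion within the factor $\mu$ distinguishes the two cases. □

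## 6. Numerical examples

We use the optimal values reported in [10, Section 5], without recomputing them.

The first example there has $q=3$ and $\min\overline\psi_1=4.097$. Inequality (1) places the optimum of Problem 1 between $2.608$ and $4.097$. For $q=3$, Lemma 3 gives $t_3=1$ and $c_3=\sqrt{2/3}$. Theorem 1 thus raises the lower end to $3.345$, which about halves the interval.

In their impulse response example, with $\epsilon=0.1$, the semidefinite program returns the upper bound $19.2$ on the $\ell_1$ residual at risk. By Theorem 3, no parameter can guarantee a level below $19.2/\sqrt2\approx13.6$.

## 7. Conclusions

We have determined the exact loss of the row-norm bound on the worst-case expected $\ell_1$ residual for $q=1$ and $q\ge9$, and the exact dimension-free loss of the residual-at-risk bound for $1\le p\le2$. For fixed rational $p\in[1,2)$ and fixed risk level, the threshold for evaluating either criterion in polynomial time is $1/g_p$, unless P = NP.

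The best constant in (1) for $2\le q\le8$, and the best constant in Theorem 2 for $1<p<p_0$, are only bracketed here. Theorem 4 concerns a given $\theta$. For minimization over $\theta$, our results reach the factor $1/g_p$ in Problem 1 when $p=1$, and in both problems when $p\ge p_0$. We do not settle the other cases.

## Appendix A. Proof of Proposition 1

The soundness argument follows Briët, Regev and Saket [8], who build on [11] and on Khot's smoothing of two-prover games [15]; see [6] for $p>1$. Their reduction produces one good vector, whereas case (Y) needs a whole distribution with a prescribed covariance. We obtain it from random witnesses whose local marginals can be computed without knowing a witness. This idea comes from zero-knowledge proofs and secret sharing [14,16], and was used for a marginal consistency problem in [9].

We rely on two published theorems.

- *PCP theorem* [1]. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas, with three distinct variables per clause, from those in which every assignment falsifies at least a fraction $\epsilon_0$ of the clauses. We call the latter *far from satisfiable*.
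- *Parallel repetition* [19]. If a two-prover one-round game has value at most $1-\epsilon_1$, with $\epsilon_1>0$, then its $\ell$-fold repetition has value at most $\omega^\ell$. Here $\omega<1$ depends only on $\epsilon_1$ and on the number of possible answers.

**Step 1: constraints with known pairwise marginals.** Work over $\mathbb F_2$, and write each variable as a sum of three new variables, its shares. A clause says that a product $(x+a)(x'+a')(x''+a'')$ vanishes, for constants $a,a',a''$. Absorb each constant into the first share and expand. The clause becomes $\sum_{j=1}^{27}\chi_j=0$, where each $\chi_j$ involves one share of each of the three variables.

For each clause introduce a $27\times3$ array of bits $y_{jk}$, with the constraints
$$y_{j1}+y_{j2}+y_{j3}=\chi_j\quad(1\le j\le27),\qquad\sum_jy_{jk}=0\quad(1\le k\le3).$$
Given the shares, these 30 constraints are solvable exactly when the clause holds. Indeed, a nonempty array with prescribed row and column sums exists exactly when the two totals agree.

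Each constraint $C$ has at most 27 variables. Let $\Sigma_C$ be its set of satisfying local assignments. Define a matrix $\Lambda$, indexed by pairs $(C,\alpha)$ with $\alpha\in\Sigma_C$, as follows. Its $(C,C')$ block is the uniform probability distribution on the pairs $(\alpha,\alpha')$ that agree on common variables. Such pairs exist, because two distinct constraints are linearly independent equations in the bits $y_{jk}$.

Suppose that the formula is satisfiable. Share a satisfying assignment uniformly at random. Then fill the arrays independently and uniformly subject to their constraints. Let $Y$ be the random indicator vector of the resulting local assignments. We claim that
$$\mathrm E\,YY^\top=\Lambda.\tag{16}$$

Two constraints involve at most two shares of each variable, so the shares they involve are independent uniform bits. Now condition on all shares. Any filling of at most two lines (rows or columns) of an array that satisfies the constraints of those lines extends to the whole array. This is because the remaining subarray is nonempty and its prescribed totals agree. By linearity, the number of extensions is constant. The entries in the two constraints are therefore uniform among the solutions of those constraints. The number of these solutions does not depend on the shares, which proves (16).

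The reduction tests whether $\Lambda\succeq0$. If so, it computes a rational factorization $\Lambda=\Phi\Phi^\top$. This takes polynomial time: use an $LDL^\top$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$. It then tests the following condition on the rows of $\Phi$, for every variable $x$ of the constraint system and every bit $b$:
$$\sum_{\alpha\in\Sigma_C:\ \alpha(x)=b}\Phi_{C,\alpha}\quad\text{is the same for all constraints }C\text{ containing }x.\tag{17}$$
For a satisfiable formula both tests succeed. Indeed, by (16), the squared distance between two sums in (17) is the mean square difference of two equal indicators. If a test fails, the formula is thus known to be unsatisfiable. We assume from now on that both succeed.

**Step 2: the matrix.** Let $R$ be a constant, to be fixed below, and let $W=\Phi^{\otimes R}$. The rows $W_{v,\alpha}$ are indexed by tuples $v=(C_1,\dots,C_R)$ and labels $\alpha\in\Sigma_v\doteq\prod_i\Sigma_{C_i}$. For fixed $v$ they are orthogonal, with squared norms $1/|\Sigma_v|$.

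Identify each $\Sigma_v$ with a subset of $\{1,\dots,N\}$, where $N=2^{27R}$. For every $v$ and every $\xi\in\{\pm1\}^N$, give $L$ the unit row
$$\Big[\ \sum_{\alpha\in\Sigma_v}\xi_\alpha W_{v,\alpha}\quad0\ \Big].$$
The matrix has polynomial size. Writing $a_v(\alpha)\doteq W_{v,\alpha}\delta$, we have, with $v$ uniform,
$$\tfrac1m\|Lz\|_p^p=\mathrm E_v\mathrm E_\xi|a_v^\top\xi|^p.\tag{18}$$
Also $\mathrm E_\delta\|a_v\|_2^2=1$ for every $v$ and every $\delta\sim(0,I)$.

**Step 3: satisfiable formulas give (Y).** Let $\tilde Y$ be the tensor product of $R$ independent copies of $Y$, multiplied by an independent uniform sign. It has mean zero and covariance $WW^\top$, so it lies in the range of $W$ almost surely. With $W^+$ the pseudoinverse and $G$ independent, put
$$\delta=W^+\tilde Y+(I-W^+W)G.$$
Then $\delta\sim(0,I)$ and $W\delta=\tilde Y$. Each $a_v$ is a signed coordinate vector, so all entries of $Lz$ are $\pm1$.

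**Step 4: formulas far from satisfiable give (N).** Consider the following game. One prover receives a uniform constraint $C$ and answers with an element of $\Sigma_C$. The other receives a uniform variable of $C$ and answers with a bit. They win if the answers agree. The value is at most $1-\epsilon_0/(30\cdot27)$.

In the smoothed game, the first prover receives a uniform $v=(C_1,\dots,C_R)$. The second receives $w$, obtained from $v$ by choosing a uniform set of $\ell$ positions and replacing each of those constraints by a uniform variable in it. Let $\Pi_{vw}$ be the restriction map from labels of $v$ to labels of $w$. The provers win if $\Pi_{vw}$ maps the first answer to the second. This game has three properties.

- Its value is at most $\omega^\ell$, for an absolute $\omega<1$. To see this, condition on the chosen positions and on the constraints elsewhere, and apply parallel repetition.
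- Each fiber of $\Pi_{vw}$ has at most $B\doteq2^{27\ell}$ elements.
- Given $v$, two distinct labels have the same image with probability at most $\ell/R$, since a position where they differ must be chosen.

Choose $\eta'>0$ with $g_p^p+3\eta'\le(g_p+\eta)^p$. Call a vector $a$ *peaked* if $\|a\|_\infty\ge\beta$ and $\|a\|_2\le1/\beta$. For small enough $\beta\in(0,1)$, depending only on $p$ and $\eta'$, every vector that is not peaked satisfies
$$\mathrm E|a^\top\xi|^p\le g_p^p\|a\|_2^p+\eta'(1+\|a\|_2^2).\tag{19}$$
If $\|a\|_2>1/\beta$ or $\|a\|_2\le\sqrt\beta$, this follows from $\mathrm E|a^\top\xi|^p\le\|a\|_2^p$ and $p<2$. Otherwise $\|a\|_\infty<\sqrt\beta\,\|a\|_2$, and it follows from the Lindeberg central limit theorem and uniform integrability.

Having fixed $\beta$, choose $\ell$ and then $R$ so that
$$8\beta^{-6}\omega^\ell\le\eta',\qquad R\ge256\,\ell B^4\beta^{-8}.$$

Fix any $\delta\in\mathbb R^q$. We bound the fraction $\varphi$ of tuples $v$ with $a_v$ peaked. By (17) and the tensor structure of $W$, the number
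$$a_w(\zeta)\doteq\sum_{\alpha:\ \Pi_{vw}(\alpha)=\zeta}a_v(\alpha)$$
depends only on $w$ and its label $\zeta$, and not on $v$.

For peaked $a_v$, the set $\mathcal H_v=\{\alpha:|a_v(\alpha)|\ge\beta/(4B)\}$ has at most $16B^2\beta^{-4}$ elements. Call $(v,w)$ *clean* if $a_v$ is peaked and $\Pi_{vw}$ is injective on $\mathcal H_v$. By the third property and a union bound over pairs of labels, $(v,w)$ is clean with probability at least $\varphi/2$.

For a clean pair, each fiber contains at most one label of $\mathcal H_v$. Its other labels contribute at most $\beta/4$ in absolute value to $a_w(\zeta)$. Two consequences follow for the list
$$\mathcal L_w\doteq\{\zeta:|a_w(\zeta)|\ge3\beta/4\}.$$
It contains the image of any label maximizing $|a_v|$. And each of its elements is the image of a label with $|a_v(\alpha)|\ge\beta/2$, so $|\mathcal L_w|\le4\beta^{-4}$.

Let the first prover answer with a label maximizing $|a_v|$, and the second with a uniform element of $\mathcal L_w$ (arbitrarily if the list is empty). They win with probability at least $\varphi\beta^4/8$. Hence $\varphi\le8\beta^{-4}\omega^\ell\le\beta^2\eta'$.

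If $\mathrm E_v\|a_v\|_2^2=1$, then (18) and (19) give
$$\tfrac1m\|Lz\|_p^p\le g_p^p+2\eta'+\varphi\beta^{-2}\le(g_p+\eta)^p.$$
By homogeneity in $\delta$,
$$\|Lz\|_p^2\le(g_p+\eta)^2m^{2/p}\,\mathrm E_v\|a_v\|_2^2\quad\text{for all }\delta.$$
Taking the expectation under any $\delta\sim(0,I)$ gives (N). An algorithm distinguishing (Y) from (N) would therefore decide the gap problem of the PCP theorem. □

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

[2] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: Proc. FOCS, 2011.

[3] A. Ben-Tal, A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, Philadelphia, 2001.

[4] A. Ben-Tal, A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, SIAM Journal on Optimization 12 (2002) 811–833.

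[5] A. Ben-Tal, A. Nemirovski, C. Roos, Robust solutions of uncertain quadratic and conic-quadratic problems, SIAM Journal on Optimization 13 (2002) 535–560.

[6] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani, Inapproximability of matrix $p\to q$ norms, arXiv:1802.07425.

[7] J. Briët, F.M. de Oliveira Filho, F. Vallentin, The positive semidefinite Grothendieck problem with rank constraint, in: Proc. ICALP, 2010.

[8] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, arXiv:1412.4413.

[9] A. Broadbent, A.B. Grilo, QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge, arXiv:1911.07782.

[10] G. Calafiore, U. Topcu, L. El Ghaoui, Parameter estimation with expected and residual-at-risk criteria, Systems & Control Letters 58 (2009) 39–46.

[11] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, ACM Transactions on Algorithms 12 (2016).

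[12] U. Haagerup, The best constants in the Khintchine inequality, Studia Mathematica 70 (1981) 231–283.

[13] G.A. Hanasusanto, D. Kuhn, S.W. Wallace, S. Zymler, Distributionally robust multi-item newsvendor problems with multimodal demand distributions, Mathematical Programming 152 (2015) 1–32.

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Zero-knowledge from secure multiparty computation, in: Proc. STOC, 2007.

[15] S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs, in: Proc. FOCS, 2002.

[16] J. Kilian, E. Petrank, G. Tardos, Probabilistically checkable proofs with zero knowledge, in: Proc. STOC, 1997.

[17] Y. Liu, S.Y. Gao, L. Zhang, Z. Zheng, A lifting-and-splitting framework for risk-averse distributionally robust multi-item newsvendor problems, Optimization Online, 2026.

[18] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optimization Methods and Software 9 (1998) 141–160.

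[19] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998) 763–803.

[20] S.J. Szarek, On the best constants in the Khinchin inequality, Studia Mathematica 58 (1976) 197–208.

[21] T. Tao, Structure and randomness in combinatorics, in: Proc. FOCS, 2007.

[22] S. Zymler, D. Kuhn, B. Rustem, Distributionally robust joint chance constraints with second-order moment information, Mathematical Programming 137 (2013) 167–198.
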